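# Short Proofs of Zero Forcing Conditions for Modal Strong Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of linear networks is modal strongly structurally controllable with respect to a set $\Delta\subseteq\mathbb C$ if none of its members has an uncontrollable eigenvalue in $\Delta$. Mousavi, Kouvelas, and Johansson proved that this holds when the control subsystems form a zero forcing set of their $\Delta$-network graph. We prove their theorem, for every $\Delta$ and all subsystem dimensions, from one equation at one node. They also stated a converse for one-dimensional subsystems when $\Delta$ contains a real number. That converse is false as stated, and a three-node network refutes it for every $\Delta\supsetneq\{0\}$. With the characteristic vector derived from the family, as in their setting, we prove the converse except when both $\Delta\supsetneq\{0\}$ and the pattern has a zero on its diagonal. The proof applies one rule to every column of the system matrix. For one-dimensional subsystems and any $\Delta$ containing a nonzero real number, the same arguments give an exact test on at most two graphs.

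## I. Introduction

The weights of a large network are seldom known, although its interconnection pattern often is. Strong structural controllability asks for controllability under every choice of weights compatible with the pattern. In many applications only some modes matter, such as the unstable ones, and something is known about the spectra of the subsystems. Mousavi, Kouvelas, and Johansson [1] introduced modal strong structural controllability for this situation and related it to a coloring process on a graph. This article gives shorter proofs of that relation and corrects its converse part.

### A. Literature Review

Strong structural controllability goes back to [2], and zero forcing was introduced in [3] for the minimum rank problem. The two were linked in [4] for arbitrary diagonals and in [5] for graphs with loops. Zero/nonzero/arbitrary patterns were treated in [6], with a coloring rule that ignores the color of the forcing node. In [7], eigenvalues of a given sign are handled by reading the diagonal of $A-\lambda I$ as a set of self-loops. These works concern scalar nodes.

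The main result of [1], its Theorem 1, allows nodes of any dimension. It is derived from a lemma that propagates zeros of an eigenvector along the coloring process and distinguishes three kinds of forces. The converse in [1, Theorem 2] treats black nodes first and then five kinds of white nodes.

For simple undirected graphs, the shortest arguments we know use *forts*: nonempty sets in which no outside vertex has exactly one neighbor [8], [9]. Forts are the supports of null vectors of matrices with the given graph [10], [11], and Han and Liang give a compact account in [12, Propositions 2.3 and 2.4]. These arguments use scalar entries and a free diagonal, so they do not cover the setting of [1].

We borrow several ideas. Looking at the first force into a set is standard for forts. Balancing one entry against equal entries of the opposite sign appears in [12]. The indicator vector of the white nodes is the eigenvector used in [1], and the uniform treatment of self-loops follows [6], [7].

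### B. Main Contributions

1. We prove [1, Theorem 1] in full, with no auxiliary lemma and no distinction between kinds of forces (Theorem 1).
2. For one-dimensional subsystems and a real $\mu\in\Delta$, we construct a system with uncontrollable eigenvalue $\mu$ by one rule, whenever the coloring of a graph $G_\mu$ stalls (Theorem 2). For the characteristic vectors derived in [1], this proves [1, Theorem 2] unless both $\Delta\supsetneq\{0\}$ and the pattern has a zero diagonal entry (Corollary 1).
3. We show that this exception cannot be removed for any $\Delta\supsetneq\{0\}$ (Example 1). For one-dimensional subsystems, we give an exact criterion whenever $\Delta$ contains a nonzero real number (Corollary 2).

The only outside result used is the Popov–Belevitch–Hautus (PBH) test.

### C. Outline

Section II fixes the model, and Section III defines the graphs and the coloring. Section IV contains the proofs and compares them with earlier ones. Section V concludes.

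## II. Preliminaries

We write $\Lambda(A)$ for the spectrum of $A$, $A(u,v)$ for an entry, and $A_{uv}$ for a block.

### A. Definitions

A *pattern* $\mathcal A$ is a matrix over $\{0,*,?\}$. Its class $\mathcal P(\mathcal A)$ consists of the real matrices that are zero at each $0$, nonzero at each $*$, and unrestricted at each $?$. A pattern has *full row rank* if every matrix in its class does.

### B. LTI Networks

Let $V=\{1,\dots,n\}$ index subsystems of dimensions $l_1,\dots,l_n$, and consider the linear time-invariant (LTI) network
$$\dot x=Ax+Bw,\qquad A\in\mathcal P(\mathcal A).$$
Matrices and vectors are partitioned by subsystems, so $A_{uv}$ is $l_u\times l_v$. Given a set $V_C\subseteq V$ of *control subsystems*, $B$ consists of the columns of the identity matrix that correspond to their states. If every $l_v=1$, the network is a *network of one-dimensional subsystems* (N1DS).

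An eigenvalue of $A$ is *uncontrollable* if it is an eigenvalue of the uncontrollable block in the Kalman decomposition of $(A,B)$. Since $\nu^TB=0$ means that $\nu$ vanishes on $V_C$, the PBH test takes the following form.

**Proposition 1 (PBH test [13]).** *A number $\lambda$ is an uncontrollable eigenvalue if and only if some nonzero complex vector $\nu$ satisfies*
$$\nu^T(A-\lambda I)=0,\qquad \nu_k=0\ \text{ for all } k\in V_C. \tag{1}$$

### C. $\Delta$-Specified Pattern Classes

Fix a nonempty $\Delta\subseteq\mathbb C$ and a *characteristic vector* $f\in\{0,*,?\}^n$. The symbol $0$ may occur in $f$ only if $\Delta=\{\mu\}$ for a real $\mu$. Let $\mathcal S$ be the set of all $A\in\mathcal P(\mathcal A)$ such that
$$\Lambda(A_{vv})\cap\Delta=\emptyset\ \text{ if } f(v)=*,\qquad A_{vv}=\mu I\ \text{ if } f(v)=0. \tag{2}$$
We assume that $\mathcal S\neq\emptyset$; otherwise there is no system to control.

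We call $f$ *exact* if $f(v)={?}$ occurs only when neither condition in (2) holds at $v$ throughout $\mathcal S$. In [1], the vector $f$ is derived from a family of matrices by equation (6) of that paper, and such vectors are exact. We need exactness only in Corollary 1.

### D. Modal Strong Structural Controllability

**Definition 1 ([1]).** The network is *$\Delta$-SSC* if no $A\in\mathcal S$ has an uncontrollable eigenvalue in $\Delta$.

## III. Network Graphs and Coloring Process

### A. Network Graphs

Our graphs are directed, have node set $V$, and may have self-loops. Each edge is either *strong* or *weak*. If $(v,u)$ is an edge, then $u$ is an *out-neighbor* of $v$. In particular, a node with a self-loop is its own out-neighbor.

The *$\Delta$-network graph* $G^\Delta$ of [1] is defined as follows.

- For $u\ne v$, the pair $(v,u)$ is an edge if $\mathcal A_{uv}\neq0$. It is strong if $\mathcal A_{uv}$ has full row rank, and weak otherwise.
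- The self-loop at $v$ is absent, strong, or weak according as $f(v)$ is $0$, $*$, or $?$.

For an N1DS and a real number $\mu$, we also use a graph $G_\mu$ that differs from $G^\Delta$ at most in its self-loops. The self-loop at $v$ is absent, strong, or weak according as $A(v,v)=\mu$ holds for all, for none, or for some but not all $A\in\mathcal S$. If $\mu\in\Delta$, then (2) shows that the two graphs can differ only at nodes with $f(v)={?}$.

### B. Coloring Process and Zero Forcing Sets

Color a set $Z$ black and the other nodes white. If a node $v$, of either color, has exactly one white out-neighbor $u$, and $(v,u)$ is strong, then $v$ may *force* $u$ to become black. The case $u=v$ is allowed. White out-neighbors along weak edges are counted, as in [6] and in the proof of [1, Lemma 1].

The set $Z$ is a *zero forcing set* (ZFS) if some sequence of forces makes all nodes black. The order of the forces is immaterial, because a force stays available until its target is black.

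## IV. Main Results

### A. Modal Strong Structural Controllability

We begin with the main theorem of [1].

**Theorem 1.** *For any nonempty $\Delta\subseteq\mathbb C$ and any subsystem dimensions, the network is $\Delta$-SSC if $V_C$ is a ZFS of $G^\Delta$.*

**Proof.** Let $A\in\mathcal S$, $\lambda\in\Delta$, and $M=A-\lambda I$. For all $u,v\in V$,
$$\begin{aligned}&M_{uv}=0&&\text{if $(v,u)$ is not an edge,}\\ &M_{uv}\text{ has full row rank over }\mathbb C&&\text{if $(v,u)$ is a strong edge.}\end{aligned} \tag{3}$$
For $u\neq v$ this is the definition of $G^\Delta$, since a real matrix keeps its rank over $\mathbb C$. For $u=v$ it is (2).

Suppose that $\nu\ne0$ satisfies (1). Starting from $V_C$, color all nodes black, and let $u$ be the first node with $\nu_u\neq0$ to become black. Then $u\notin V_C$, so some node $v$ forces $u$. Every other out-neighbor $k$ of $v$ is already black at that moment, so $\nu_k=0$. By (1) and (3),
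$$0=\sum_{k\in V}\nu_k^TM_{kv}=\nu_u^TM_{uv}\neq0,$$
a contradiction. ∎

For the converse, we make each column of $A-\mu I$ sum to zero over the white nodes.

**Theorem 2.** *Consider an N1DS and a real $\mu\in\Delta$. If $V_C$ is not a ZFS of $G_\mu$, then $\mu$ is an uncontrollable eigenvalue of some $A\in\mathcal S$.*

**Proof.** In an N1DS, membership in $\mathcal S$ constrains each entry separately. We may therefore choose $A\in\mathcal S$ so that $M=A-\mu I$ has $M(u,v)\ne0$ exactly when $(v,u)$ is an edge of $G_\mu$. Starting from $V_C$, force until no force is available, and let $W\neq\emptyset$ be the set of white nodes.

For each node $v$ whose set $K$ of white out-neighbors is nonempty, pick $u\in K$, taking $u=v$ if $v\in K$. Modify column $v$ as follows: *share $-M(u,v)$ equally among the entries $M(k,v)$, $k\in K\setminus\{u\}$, replacing their old values; if there are no such entries, set $M(u,v)=0$.*

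The matrix $A=M+\mu I$ stays in $\mathcal S$. Indeed, sharing only replaces nonzero off-diagonal entries by nonzero numbers. An entry is set to zero only if $K=\{u\}$, and then $(v,u)$ is weak, because $v$ cannot force $u$.

Every column of $M$ now sums to zero over $W$, and $W\cap V_C=\emptyset$. Hence the indicator vector of $W$ satisfies (1) with $\lambda=\mu$. ∎

Thus the condition of Theorem 1 is also necessary for an N1DS whenever $G^\Delta=G_\mu$ for some real $\mu\in\Delta$. This gives the following corrected form of [1, Theorem 2].

**Corollary 1.** *Consider an N1DS with $f$ exact and $\Delta\cap\mathbb R\ne\emptyset$. Assume that $0\notin\Delta$, or $\Delta=\{0\}$, or $\mathcal A$ has no $0$ on its diagonal. Then the network is $\Delta$-SSC if and only if $V_C$ is a ZFS of $G^\Delta$.*

**Proof.** Choose $\mu\in\Delta\cap\mathbb R$, nonzero if possible. It suffices to show that the self-loop at $v$ is weak in $G_\mu$ whenever $f(v)={?}$. For $\Delta=\{0\}$, this is the definition of exactness.

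Otherwise, note that $A(v,v)$ ranges over $\{0\}$, $\mathbb R\setminus\{0\}$, or $\mathbb R$, and that this range meets $\Delta$ by exactness. The assumption then excludes $\{0\}$. By the choice of $\mu$, the range contains $\mu$, and it also contains other numbers. ∎

### B. Comparison to Existing Results

The statement in [1, Theorem 2] is Corollary 1 without the assumption in its second sentence. In that form it fails for every $\Delta$ that properly contains $\{0\}$, including the closed right half-plane and $\mathbb C$.

**Example 1.** Let $\Delta\supsetneq\{0\}$, $V_C=\{1\}$, and
$$\mathcal A=\begin{bmatrix}0&0&0\\ *&0&0\\ *&*&0\end{bmatrix}.$$
The only characteristic vector with $\mathcal S\ne\emptyset$ is $f=(?,?,?)$, and it is exact. Every $A\in\mathcal S$ satisfies
$$\det\begin{bmatrix}B&AB&A^2B\end{bmatrix}=A(2,1)^2A(3,2)\neq0,$$
so the network is $\Delta$-SSC. In $G^\Delta$, however, nodes $1$ and $2$ both have the white out-neighbors $2$ and $3$, while node $3$ has only its weak self-loop. No force is available, so $V_C$ is not a ZFS.

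The gap in [1] is that a weak self-loop of $G^\Delta$ need not allow both $A(v,v)=\mu$ and $A(v,v)\neq\mu$. Examples 12 and 15 of [1], read together, show the same failure for $\Delta=\mathbb C$. Using $G_\mu$ repairs it.

**Corollary 2.** *Consider an N1DS, and let $\Delta$ contain a real $\mu\neq0$. The network is $\Delta$-SSC if and only if $V_C$ is a ZFS of $G_\mu$ and, in case $0\in\Delta$, also of $G_0$.*

**Proof.** Necessity is Theorem 2. For sufficiency, the proof of Theorem 1 uses the graph only through (3). By definition, $G_0$ satisfies (3) for $\lambda=0$. The graph $G_\mu$ differs from $G^\Delta$ only at nodes with $f(v)={?}$ and $\mathcal A(v,v)=0$. There its self-loop is strong and $M(v,v)=-\lambda$. So $G_\mu$ satisfies (3) for every nonzero $\lambda\in\Delta$. ∎

For $\Delta=\mathbb C$, Corollary 2 is the two-graph test of [6], for input matrices of the present form.

For an N1DS with $f$ exact and $\Delta\cap\mathbb R\neq\emptyset$, the two corollaries leave one case: $0$ is the only real point of $\Delta\neq\{0\}$, and $\mathcal A$ has a zero diagonal entry. There we give a sufficient condition (Theorem 1) and a necessary one (Theorem 2), but no characterization. The graphs $G^\Delta$ and $G_0$ cannot supply one.

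**Example 2.** Let $n=3$ and $V_C=\{3\}$. Let $\mathcal A(1,2)=\mathcal A(2,1)=*$, with all other entries $0$. The uncontrollable eigenvalues are the square roots of $A(1,2)A(2,1)$, which can be any nonzero real number. The network is therefore $\{0,1+\mathrm i\}$-SSC but not $\{0,\mathrm i\}$-SSC. Yet these two sets give the same $\mathcal S$, $G^\Delta$, and $G_0$.

We close by comparing the proofs.

- *Sufficiency.* Property (3) holds for diagonal and off-diagonal blocks alike, so the three kinds of forces in [1, Lemma 1] become one. Taking the first node of the support removes the lemma itself. It also merges the two steps of the fort argument, namely that a support is a fort and that a ZFS meets every fort.
- *Necessity.* The fort construction in [12] balances each white node by adjusting its diagonal entry, which (2) and the pattern may forbid. Theorem 2 keeps that entry and adjusts the others. The values allowed on the diagonal then matter only through whether they can equal, or differ from, $\mu$. One rule replaces the black case and the five white cases of [1].

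## V. Conclusions

The zero forcing condition of [1] is sufficient for every $\Delta$ and all subsystem dimensions, by one block column of the PBH equation. For an N1DS with an exact characteristic vector and $\Delta\cap\mathbb R\neq\emptyset$, it is also necessary, unless both $\Delta\supsetneq\{0\}$ and the pattern has a zero diagonal entry. In that case necessity can fail. A test on two graphs then replaces it, provided that $\Delta$ contains a nonzero real number.
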